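# The Strength of Weak Simulators: Reducing Real-World Exploration to Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator that is too inaccurate to yield a good policy may still help an agent explore. How accurate must it be? Wagenmaker et al. (2024) showed that a simulator lets a least-squares learner solve low-rank MDPs if its per-step error is well below $1/H$, where $H$ is the horizon. We show that, under standard feature realizability, **any per-step total-variation error $\eta<1$ suffices, at any horizon**. The simulator needs no structure. We only sample single steps from it, starting at states the agent has visited. With $A$ actions and polynomially many least-squares calls, our algorithm finds an $\epsilon$-optimal policy from a number of real episodes scaling as $\epsilon^{-p}$, where

$$p=\max\Big\{2,\ 1+\frac{\log A}{\log(1/\eta)}\Big\}.$$

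We prove an unconditional lower bound with the same exponent for every algorithm that makes polynomially many queries to its function class. Without a simulator, all such algorithms need exponentially many episodes. This determines how the sim-to-real gap affects the rate of regression-based learning, and reveals a phase transition at $\eta=1/A$.

## 1 Introduction

Most reinforcement learning (RL) methods used in practice are built on regression: they collect data, fit a value function by least squares, and act on the fit. Regression alone, however, is not enough to explore when the state representation is unknown (Golowich et al., 2024). Algorithms with exploration guarantees rely on stronger tools, such as min-max optimization or likelihood maximization over a class containing the true dynamics.

Practitioners often have a different resource, an imperfect simulator. Wagenmaker et al. (2024) showed that it can take the place of these tools. They learn exploratory policies in a linear simulator, deploy them in a real low-rank MDP, and run least squares on the resulting data. Their guarantee requires the per-step total-variation error to satisfy

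$$\eta\le \frac{\lambda^\star_{\min}}{64\,dHA^3},\tag{1.1}$$

where $d$ is the rank and $\lambda^\star_{\min}\le1$ measures reachability in the simulator. Under (1.1), entire simulated trajectories are close in law to real ones. They ask whether this condition is necessary, and what can be gained from a simulator that can be reset.

These questions matter because simulators and learned world models are rarely faithful over a whole episode. If each step is wrong with constant probability, a long rollout is almost never right. Is such a simulator of any use?

The idea behind our answer is that *a simulator need not predict what will happen, as long as it sometimes shows what can happen*. We restart the simulator from real states, ask it for one step, and identify what looks unfamiliar in its output. Real data then determine which of these suggestions can be realized and what they are worth. Simulator errors never enter a value estimate, and they do not compound.

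For learners that make polynomially many least-squares calls, we obtain the following picture.

| Per-step error of the simulator | Real episodes |
|---|---|
| $0<\eta\le 1/A$ | $\epsilon^{-2}$, necessary and sufficient |
| $1/A<\eta<1$ | $\epsilon^{-(1+\log A/\log(1/\eta))}$, necessary and sufficient |
| No simulator | $A^{\Omega(H)}$ necessary |

The first two rows treat $A$ and $\eta$ as fixed. They omit logarithms and factors polynomial in the rank, the horizon and the log-size of the feature class. Our results also allow the simulator to underweight real outcomes by a factor $C$, as happens under domain randomization. The cost is a single factor of $C$, which is also necessary.

Our theorem does not contain that of Wagenmaker et al. We assume that the true features lie in a given class, which is the usual model-free assumption for low-rank MDPs but is stronger than their Bellman completeness. We also collect real data in several adaptive rounds, where they use fixed exploration policies.

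## 2 Related Work

**Transfer from imperfect simulators.** The simulation lemma (Kearns and Singh, 2002) bounds the loss of a directly transferred policy by $O(H\eta)$ when returns lie in $[0,1]$. The closest work to ours is Wagenmaker et al. (2024), who remove this error floor under (1.1), at rate $\epsilon^{-8}$. Their lower bounds concern two specific protocols, greedy exploration with random actions and direct policy transfer. We borrow their observation that random actions can bridge short departures from what the simulator covers. Hybrid RL obtains computational gains from offline data that follow the real dynamics (Song et al., 2023), or from states generated by a real policy (Song et al., 2024).

**Resets and regression oracles.** Mhammedi et al. (2024) give algorithms that exploit resets of the *true* environment. Rohatgi and Foster (2025) show that such resets reduce block MDPs to well-specified regression. They also give cryptographic evidence that well-specified regression does not suffice for reward-free exploration in low-rank MDPs. This does not conflict with our results, since our oracle, like that of Wagenmaker et al., minimizes squared loss on arbitrary data. Golowich et al. (2024) rule out efficient reductions from episodic RL to regression under a cryptographic assumption. Our lower bounds use their idea of open-loop indistinguishability, in a black-box model in the spirit of Hazan and Koren (2016).

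**Low-rank MDPs.** Without a simulator, known algorithms use global search (Jiang et al., 2017), min-max representation learning (Modi et al., 2024; Mhammedi et al., 2023), or maximum likelihood over a realizable class of transition kernels (Agarwal et al., 2020; Uehara et al., 2022). Huang and Cheng (2026) obtain near-optimal rates by the last route. We need neither a realizable model nor likelihoods. From this literature we take the elliptical potential argument, applied one step back in time.

**Density ratios.** Our subroutine optimizes the density-ratio objective of Sugiyama et al. (2008) and Nguyen et al. (2010) by the Frank–Wolfe method. We use only its first-order conditions, which are familiar from mixture likelihoods (Lindsay, 1983), so no density ratio needs to be realizable. Related objectives and discriminator bonuses have been used for exploration by Fu et al. (2017), Hazan et al. (2019) and Amortila et al. (2024).

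## 3 Preliminaries

For a distribution $\rho$, we write $\rho[f]=\mathbb E_\rho f$ and $\|f\|_\rho^2=\rho[f^2]$. Logarithms are natural unless a base is shown, and $[H]=\{1,\dots,H\}$.

**Markov decision processes.** The real environment has a countable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, horizon $H\ge 2$, initial state $s_1$, and unknown transition kernels $P_h$. We write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ and $(P_hY)(x)=\sum_{s'}P_h(s'\mid x)Y(s')$.

The rewards $r_h:\mathcal X\to[0,1]$ are known and satisfy $\sum_h\sup_x r_h(x)\le1$. General per-step rewards in $[0,1]$ are handled by replacing $\epsilon$ with $\epsilon/H$. We write $V^\pi$ for the real expected return of a policy $\pi$, $V^\star$ for the optimal return, and $V_h^\star,Q_h^\star$ for the optimal value functions.

A *simulator* is a collection of kernels $K_h(\cdot\mid x)$ on $\mathcal S$.

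**Assumption 1 (Weak simulator).** The simulator is *$(C,\eta)$-accurate* for some $C\ge1$ and $\eta\in[0,1)$. That is, for all $h$, $x$ and $U\subseteq\mathcal S$,

$$P_h(U\mid x)\le C\,K_h(U\mid x)+\eta .$$

For $C=1$, this says exactly that $\|P_h(\cdot\mid x)-K_h(\cdot\mid x)\|_{\rm TV}\le\eta$. Larger $C$ captures domain randomization. If a $1/C$ fraction of a family of models is $\eta$-close to the truth at $x$, then the mixture of the family satisfies the inequality at $x$. The good models may differ from one pair $x$ to another.

**Function approximation.** Our structural assumptions concern only the real environment.

**Assumption 2 (Low rank).** There are unknown maps $\phi_h,\mu_h$ into $\mathbb R^d$ with $P_h(s'\mid x)=\langle\phi_h(x),\mu_h(s')\rangle$, $\|\phi_h(x)\|_2\le1$, and $\|\sum_{s'}|\mu_h(s')|\|_2\le\sqrt d$.

**Assumption 3 (Function class).** We are given classes $\mathcal F_h\subseteq[0,1]^{\mathcal X}$ such that $P_hY\in\mathcal F_h$ for every $Y:\mathcal S\to[0,1]$. For some $D\ge d$ and all $\beta\in(0,1]$, each $\mathcal F_h$ has a sup-norm $\beta$-cover of size at most $(3/\beta)^D$.

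Assumption 3 follows from *feature realizability*, meaning that $\phi_h$ belongs to a finite class $\Phi_h$ of feature maps bounded by one in norm. In that case we take

$$\mathcal F_h=\{\mathrm{clip}_{[0,1]}\langle\phi,\theta\rangle:\phi\in\Phi_h,\ \|\theta\|_2\le\sqrt d\},\qquad D=\max_h\log|\Phi_h|+d\log(ed).\tag{3.1}$$

**PAC reinforcement learning.** Given $\epsilon,\delta\in(0,1/2]$, the goal is to return, with probability at least $1-\delta$, a policy $\hat\pi$ with $V^{\hat\pi}\ge V^\star-\epsilon$. The main cost is the number of real episodes. Simulator samples and computation must remain polynomial.

## 4 Theoretical Results

We begin with two lower bounds. Section 4.1 shows that least squares cannot explore without a simulator, and Section 4.2 limits how much an inaccurate simulator can help. Section 4.3 gives our main result, an algorithm that attains this limit.

### 4.1 Least Squares Alone Cannot Explore

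**Oracle 4.1 (Least squares).** Given $h$ and data $(x^i,y^i)\in\mathcal X\times\mathbb R$, the oracle returns a minimizer of $\sum_i(f(x^i)-y^i)^2$ over $f\in\mathcal F_h$. Ties are broken by a fixed rule, and the returned function can be evaluated anywhere.

Our lower bounds apply to every learner of the following form.

**Protocol 4.1 (Learning with $R$ queries).** The classes are given by (3.1), with each $\Phi_h$ stored as a list. The learner accesses these lists through at most $R$ adaptive queries. A query either requests a feature map by its index, or calls Oracle 4.1, which then also reveals the minimizer's feature map and its index. The learner's exploration strategy and other computation are unrestricted.

**Proposition 1.** For all $A\ge2$, $H\ge6$ and $R\ge1$, there is a family of feature-realizable instances with $d=2$ and $|\Phi_h|\le10HR$ with the following property. Any learner that uses $R$ queries, no simulator, and at most $A^{H-2}/10$ episodes fails to return a $1/2$-optimal policy with probability greater than $1/2$ on some instance.

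This is a black-box counterpart of the oracle lower bound of Golowich et al. (2024). It also shows that even a perfect simulator is of no help if all it provides is polynomially many rollouts from $s_1$.

### 4.2 The Limits of an Inaccurate Simulator

**Theorem 1.** Fix $A\ge2$, $C\ge1$, $\eta\in(0,1)$, $\epsilon\le\eta^4/2$ and $R\ge1$. There is a family of feature-realizable instances with

$$d=2,\qquad |\Phi_h|\le10HR,\qquad H\le2+\log_AC+\frac{\log(1/(2\epsilon))}{\log(1/\eta)},$$

and a single simulator that is $(C,\eta)$-accurate for all of them, with the following property. Any learner that knows the simulator completely, uses $R$ queries, and collects at most

$$\frac{\eta\, C}{10A^2}\Big(\frac1{2\epsilon}\Big)^{1+\frac{\log A}{\log(1/\eta)}}$$

real episodes fails to return an $\epsilon$-optimal policy with probability greater than $1/2$ on some instance.

For polynomial $R$, both $H$ and $\log|\Phi_h|$ are logarithmic in $C/\epsilon$, so factors polynomial in them cannot absorb this bound.

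In addition, $\Omega(\epsilon^{-2})$ episodes are necessary for every $\eta>0$ once $\epsilon$ is small and $\delta\le1/4$. This is the classical two-armed bandit bound (Mannor and Tsitsiklis, 2004), with real success probabilities $\frac12\pm2\epsilon$ and simulated probabilities $\frac12$. Hence no learner with polynomially many queries can improve on the exponent

$$p:=\max\Big\{2,\ 1+\frac{\log A}{\log(1/\eta)}\Big\}.$$

We set $p=2$ when $\eta=0$. The excess of $p$ over $2$ is a computational cost, since unrestricted access to $\Phi_h$ permits the rate $\epsilon^{-2}$ (Mhammedi et al., 2023).

### 4.3 Efficient Exploration with a Weak Simulator

We use the simulator only in the following way.

**Oracle 4.2 (One-step simulation).** Given $h$ and a pair $x$ previously visited at step $h$ of a real episode, the oracle returns an independent sample from $K_h(\cdot\mid x)$.

Call a vector $g$ in an inner product space *$\sigma$-novel* relative to a list $g_1,\dots,g_j$ if

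$$\min_{c\in\mathbb R^j}\ \Big\|g-\sum_ic_ig_i\Big\|^2+\sigma^2\|c\|_2^2>\sigma^2 .$$

This can be tested by ridge regression. To *fit* a function $Y:\mathcal S\to[0,1]$ on a set of transitions $(x,s')$ means to call Oracle 4.1 on the examples $(x,Y(s'))$.

**Algorithm 1: Fitted Q-iteration with simulated novelty**

*Input:* batch size $n$ and confidence $\delta$. With $c_0$ a large absolute constant, set

$$m=\lceil9d\log(en)\rceil,\qquad T=Hm,\qquad\zeta=c_0D\log(nH/\delta)/n.$$

For each scale $M\in\{1,2,4,\dots\}$ with $M\le n$, let $\pi^0$ be the uniform policy and run the following rounds $t=1,\dots,T$.

1. *Collect real data.* Let $\rho_h$ be the law of $x_h$ when we draw $i\in\{0,\dots,t-1\}$ and $j\in[h]$ uniformly, follow $\pi^i$ before step $j$, and act uniformly from step $j$ on. For each $h$, collect a set $\mathfrak D_h$ of $n$ transitions $(x,s')$ with $x\sim\rho_h$, and a set $\mathfrak D'_h$ of $n$ further pairs $x\sim\rho_h$. Every sample comes from its own episode. Let $\hat\rho_h$ be the empirical law of the pairs $x$ in $\mathfrak D_h$.
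2. *Build bonuses.* Set $b_H=0$. For each $h<H$, start with an empty list $\mathcal G_h$ and process each $x\in\mathfrak D_h'$ in turn:
   - Compute $v=\mathrm{Contrast}(x,h)$ and let $y_v(s)=\min\{1,M\max_av(s,a)\}$.
   - Let $\hat g\in\mathcal F_h$ be the fit of $y_v$ on $\mathfrak D_h$.
   - Append $\hat g$ to $\mathcal G_h$ if it is $2\sqrt\zeta$-novel relative to $\mathcal G_h$ in the norm $\|\cdot\|_{\hat\rho_h}$.

   Then set $b_h=H\sum_{\hat g\in\mathcal G_h}\hat g$.
3. *Plan.* Set $V_{H+1}=0$. For $h=H,\dots,1$, let $f_h$ be the fit of $V_{h+1}$ on $\mathfrak D_h$, and set $Q_h=\min\{1,r_h+f_h+b_h\}$ and $V_h(s)=\max_aQ_h(s,a)$.
4. *Evaluate.* Let $\pi^t$ be greedy for $(Q_h)_h$, and estimate its return from $n$ real episodes.

*Return* the policy with the highest estimate over all scales and rounds.

**Algorithm 2: $\mathrm{Contrast}(x,h)$**

Let $\nu_x$ be the law of $(s',a')$ with $s'\sim K_h(\cdot\mid x)$ and $a'$ uniform. Let $\hat\nu_x$ be the empirical law of $n^6$ samples from $\nu_x$. Set $v=0$ and repeat the following steps.

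1. Define the linear functional
$$L_v(u)=\hat\nu_x\Big[\frac u{\zeta+v}\Big]-\frac{\hat\rho_{h+1}[u]}\zeta .$$
Write it as $\sum_{i=1}^Nc_iu(x^i)$, a sum over the $N=n^6+n$ sample points.
2. Let $\hat u\in\mathcal F_{h+1}$ be the output of Oracle 4.1 on the examples $(x^i,Nc_i)$.
3. If $L_v(\hat u)\le L_v(v)+\frac12$, return $v$. Otherwise set $v\leftarrow v+\frac{\zeta^2}2(\hat u-v)$.

The algorithm does not use the values of $C$ and $\eta$, and the returned policy runs without the simulator.

**Theorem 2 (Main result).** Suppose that Assumptions 1 to 3 hold. There is $n_0=\widetilde O\big(CA^4d^4DH^7(4H/\epsilon)^p\big)$ such that, for every $n\ge n_0$, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. With $n=n_0$, it uses

$$\widetilde O\Big(C\,A^4d^5DH^9\cdot(4H/\epsilon)^{p}\Big)$$

real episodes. The numbers of simulator samples, oracle calls and other operations are polynomial in $n$. Here $\widetilde O$ hides factors polylogarithmic in its argument and in $1/\delta$.

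The exponent of $\epsilon$ matches Section 4.2 for every $\eta\in(0,1)$. For $\eta\ge1/A$, the joint dependence $C\epsilon^{-p}$ is optimal. For example, with two actions, a simulator that is wrong half the time at every step gives the same $\epsilon^{-2}$ rate as a perfect one.

The linear simulators of Wagenmaker et al. are covered as well, and for them no resets are needed.

**Corollary 1.** Suppose that Assumptions 2 and 3 hold. Let the simulator be a $d$-dimensional linear MDP with known features $\phi^{\rm s}$ of norm at most one, within total variation $\eta<1$ of the real dynamics at every pair. Suppose that, for a known $\lambda^\star_{\min}>0$ and each $h$, some policy has $\mathbb E^{\rm sim}[\phi^{\rm s}(x_h)\phi^{\rm s}(x_h)^\top]\succeq\lambda^\star_{\min}I$. Then the guarantee of Theorem 2 is attainable with $C=8d/\lambda^\star_{\min}$, using the simulator only for rollouts and policy optimization.

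Thus, under feature realizability, condition (1.1) can be replaced by $\eta<1$.

**Why a mostly wrong simulator suffices.** There are two obstacles. The first is that most simulated outcomes may be spurious, and we cannot tell which. Contrast therefore flags *everything* in the simulator's output that the real data cover poorly. Fitting these flags on real transitions then measures how often they can really be reached. The fitted functions lie near a $d$-dimensional space, so only $\widetilde O(d)$ of them are kept and the bonus stays small on familiar states.

The second obstacle is that the real system may go where the simulator never does. A run of $\ell$ such transitions has probability at most $\eta^\ell$, while random actions imitate the optimal policy along it with probability about $A^{-\ell}$. We charge the regression errors along the run to the bonus collected just before it. Since that bonus is collected whether or not the run occurs, the cost is only $(\eta A)^\ell$. This is bounded when $\eta\le1/A$. Otherwise, ignoring runs with $\eta^\ell\lesssim\epsilon$ gives the exponent $p$.

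**Remark 4.1.** The proof uses Assumption 1 only at pairs visited by one deterministic optimal policy. The simulator may be arbitrary elsewhere.

## 5 Discussion

For learners built on least squares, any fixed overlap between simulated and real transitions turns an exponential problem into a polynomial one, and the size of the overlap determines the exponent. Several questions remain.

- Does Theorem 2 hold under Bellman completeness alone? Our proof needs $\mathcal F_h$ to contain the backups of novelty scores and of squared errors.
- What is the optimal dependence on $d$, $A$ and $H$? We have not optimized these factors or the simulator budget, and we have not tested the method empirically.
- Theorem 1 shows that the tolerable total-variation error must shrink as the number of actions grows. What notion of accuracy is appropriate for continuous actions?

## A Technical Results

The first lemma is a version of the elliptical potential bound that tolerates noise.

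**Lemma A.1.** Let $\sigma\in(0,1]$. Let $g_1,\dots,g_J$ have norm at most one and lie within distance $\sigma/2$ of a subspace of dimension at most $d$. If each $g_j$ is $\sigma$-novel relative to its predecessors, then $J\le9d\log(e/\sigma)$.

*Proof.* Let $G$ be the Gram matrix of the $g_j$, and let $\mathbf e_j$ be the standard basis of $\mathbb R^J$. The vectors $(g_j,\sigma\mathbf e_j)$ have Gram matrix $G+\sigma^2I$. By novelty, each has squared distance more than $2\sigma^2$ from the span of its predecessors. Hence $\det(I+G/\sigma^2)\ge2^J$.

The eigenvalues of $G$ sum to at most $J$. Those beyond the largest $d$ sum to the least total squared distance of the $g_j$ from a $d$-dimensional subspace, which is at most $J\sigma^2/4$. Therefore

$$J\log2\le d\log\big(1+J/(d\sigma^2)\big)+J/4 .$$

Put $y=J/d$ and use $\log(1+y)\le0.2y+0.81$. This gives $0.24y\le0.81+2\log(1/\sigma)$, which implies the claim. ∎

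**Lemma A.2.** Draw $n\ge2$ independent transitions with $x\sim\rho$ and $s'\sim P_h(\cdot\mid x)$, and let $\hat\rho$ be the empirical law of $x$. For $\gamma\in(0,1/2]$, let $\xi=c(D\log n+\log(1/\gamma))/n$, with $c$ a large absolute constant. Each of the following holds with probability at least $1-\gamma$.

(a) For all $u,u'\in\mathcal F_h$ and $w\in\{u,(u-u')^2\}$, we have $\rho[w]\le2\hat\rho[w]+\xi$ and $\hat\rho[w]\le2\rho[w]+\xi$.

(b) For a fixed $Y:\mathcal S\to[0,1]$, the fit of $Y$ is within $\sqrt\xi$ of $P_hY$ in both $\|\cdot\|_\rho$ and $\|\cdot\|_{\hat\rho}$.

*Proof.* In (a), the variance of $w$ is at most its mean. Apply Bernstein's inequality and a union bound over a $1/n$-cover.

In (b), the excess loss $(u(x)-Y(s'))^2-(P_hY(x)-Y(s'))^2$ is bounded by one. Its mean is $\|u-P_hY\|_\rho^2$ and its variance is at most four times its mean. Since $P_hY\in\mathcal F_h$, its empirical mean at the fit is nonpositive. Bernstein's inequality over the cover gives the bound in $\|\cdot\|_\rho$. Part (a) then gives the empirical bound, after enlarging $c$. ∎

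## B Proof of the Main Result

Appendix B.1 analyzes Contrast, and Appendix B.2 shows that the short lists $\mathcal G_h$ account for almost all real states. Appendix B.3 proves optimism. Appendix B.4 finds a round whose optimistic value is nearly attained, and concludes.

Throughout, we assume $\zeta\le1/4$, which our choice of $n$ will ensure. Since $c_0$ is large, we also have $\zeta\ge4/n$ and $\zeta\ge\sqrt d/n$. Two facts follow directly from the definition of $\rho_h$ in round $t$.

**(R1)** If $i\le h$, drawing $x_i\sim\rho_i$ and then acting uniformly gives $x_h$ a law that is at most $(h/i)\rho_h$.

**(R2)** For $w:\mathcal X\to[0,\infty)$, we have $\sum_{i<t}\mathbb E^{\pi^i}[\max_aw(s_h,a)]\le tHA\,\rho_h[w]$.

**The good event.** Condition on the earlier rounds. The targets fitted on $\mathfrak D_h$ are $V_{h+1}$ and the functions $y_v$. They depend only on $\mathfrak D'_h$, on the datasets of later steps, and on simulator samples. They are therefore independent of $\mathfrak D_h$, and Lemma A.2(b) applies to each of them.

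Let $\mathcal E$ be the event that, for all scales, rounds and steps:

- Lemma A.2(a) holds for $\mathfrak D_h$, and Lemma A.2(b) holds for every fit, with $\zeta$ in place of $\xi$;
- every estimated return is within $\sqrt\zeta$ of the true return;
- inequalities (B.2) and (B.4) below hold.

There are $(nH)^{O(1)}$ requirements. Lemma A.2 and Hoeffding's inequality control the first two kinds, and we show below that each requirement of the third kind fails with probability at most $e^{-n\zeta}$. For $c_0$ large enough, a union bound gives $\mathbb P(\mathcal E)\ge1-\delta$.

### B.1 Contrasting Simulated and Real States

Say that $v:\mathcal X\to[0,1]$ is a *certificate* for $x$ at step $h$ if

$$\nu_x\Big[\frac u{\zeta+v}\Big]\le4+\frac{2\rho_{h+1}[u]}\zeta\qquad\text{for all }u\in\mathcal F_{h+1}.\tag{B.1}$$

Informally, a function that is small on real data can be large on simulated outcomes only where $v$ is large.

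**Lemma B.1.** Contrast$(x,h)$ makes at most $n^3/8$ updates. On $\mathcal E$, its output $v$ is a certificate for $x$ and satisfies $\rho_{h+1}[v]\le5\zeta$.

*Proof.* Since $0\in\mathcal F_{h+1}$, every iterate lies in the convex hull of $\mathcal F_{h+1}$.

*Termination.* The functional $L_v$ is the derivative at $v$ of

$$\Psi(v)=\hat\nu_x[\log(\zeta+v)]-\hat\rho_{h+1}[v]/\zeta.$$

The second derivative of $\log(\zeta+\cdot)$ is at least $-\zeta^{-2}$ on $[0,1]$, and $|\hat u-v|\le1$. An update with step $\alpha=\zeta^2/2$ thus increases $\Psi$ by at least $\alpha/2-\alpha^2/(2\zeta^2)=\zeta^2/8$. Since $\Psi(0)=\log\zeta$ and $\Psi\le\log(1+\zeta)$, there are at most $8\zeta^{-3}\le n^3/8$ updates.

*The stopping condition.* Up to a constant, the loss given to the oracle equals $\sum_iu(x^i)^2-2NL_v(u)$. The first term lies in $[0,N]$, so $\hat u$ maximizes $L_v$ over $\mathcal F_{h+1}$ to within $1/2$. At termination, every $u\in\mathcal F_{h+1}$ therefore satisfies

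$$L_v(u)\le L_v(v)+1\le2-\hat\rho_{h+1}[v]/\zeta.$$

Taking $u=0$ gives $\hat\rho_{h+1}[v]\le2\zeta$. The inequality $\rho_{h+1}[u]\le2\hat\rho_{h+1}[u]+\zeta$ extends to convex combinations, so $\rho_{h+1}[v]\le5\zeta$. For general $u$ we obtain

$$\hat\nu_x\Big[\frac u{\zeta+v}\Big]\le2+\frac{\hat\rho_{h+1}[u]}\zeta\le3+\frac{2\rho_{h+1}[u]}\zeta.$$

*Generalization.* It remains to show that, with probability at least $1-e^{-n\zeta}$,

$$(\nu_x-\hat\nu_x)\big[u/(\zeta+v)\big]\le1\qquad\text{for all }u\in\mathcal F_{h+1}.\tag{B.2}$$

After $j$ updates, $v$ is a combination of $j$ elements of $\mathcal F_{h+1}$, with nonnegative weights that depend only on $j$ and sum to at most one. Replace these elements and $u$ by their neighbors in an $n^{-2}$-cover. This changes $u/(\zeta+v)$ by at most $2n^{-2}\zeta^{-2}\le1/8$ at every point.

There are at most $(3n^2)^{Dn^3}\le e^{n^4}$ resulting functions, each with range in $[0,n/4]$. By Hoeffding's inequality, each has deviation above $3/4$ with probability at most $e^{-18n^4}$. A union bound proves (B.2). ∎

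### B.2 A Short List Accounts for Almost All States

Let $e_h=P_hV_{h+1}-f_h$ be the regression error in the planning step.

**Lemma B.2.** On $\mathcal E$, the following hold for every scale, round and step $h$.

(a) $\rho_h[|e_h|+b_h]\le2Hm\sqrt\zeta+10AHmM\zeta$.

(b) There is $z_h:\mathcal X\to[0,1]$ with $\rho_h[z_h^2]\le100H^2m^2\zeta$ such that, whenever $z_h(x)<1$,

$$e_h(x)-b_h(x)\le z_h(x)-H\,G_h(x).\tag{B.3}$$

Here $G_H=0$, and for $h<H$ we have $G_h(x)=(P_hy_{v_x})(x)$ for some certificate $v_x$ for $x$.

*Proof.* We have $\|e_h\|_{\rho_h}\le\sqrt\zeta$. For $h=H$, take $z_H=|e_H|$. From now on let $h<H$.

Write $\hat g_i$ for the members of $\mathcal G_h$. If $\hat g_i$ is the fit of $y_i$, let $g_i=P_hy_i\ge0$. Each $g_i$ is linear in $\phi_h$, and $\|\hat g_i-g_i\|_{\hat\rho_h}\le\sqrt\zeta$. Lemma A.1 with $\sigma=2\sqrt\zeta$ gives $|\mathcal G_h|\le m$.

For any $v$ returned by Contrast, (R1) and Lemma B.1 give $\rho_h[P_hy_v]\le2AM\rho_{h+1}[v]\le10AM\zeta$. Hence $\rho_h[\hat g_i]\le\sqrt\zeta+10AM\zeta$, which proves (a).

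For (b), define

$$\Lambda(x)=\sup\{|\langle\phi_h(x),\theta\rangle|:\|\langle\phi_h,\theta\rangle\|_{\rho_h}\le1\}.$$

On the support of $\rho_h$ we have $\Lambda^2=\phi_h^\top\Sigma^\dagger\phi_h$ with $\Sigma=\rho_h[\phi_h\phi_h^\top]$, so $\rho_h[\Lambda^2]\le d$. Say that the current list *serves* a pair $x\in\mathcal X$ if $x$ has a certificate $v$ with

$$(P_hy_v)(x)\le\sum_ig_i(x)+6\sqrt{m\zeta}\,\Lambda(x).$$

The set of served pairs can only grow as the list grows.

*A processed pair that adds nothing to the list is already served.* Let $v$ and $\hat g$ be computed at $x\in\mathfrak D_h'$, and suppose that $\hat g$ is not novel. Then some $c$ with $\|c\|_2\le1$ satisfies $\|\hat g-\sum_ic_i\hat g_i\|_{\hat\rho_h}\le2\sqrt\zeta$. Put $w=P_hy_v-\sum_ic_ig_i$. Since $\|c\|_1\le\sqrt m$,

$$\|w\|_{\hat\rho_h}\le(3+\sqrt m)\sqrt\zeta\le4\sqrt{m\zeta}.$$

We have $w=P_hY$ for a function $Y$ with $|Y|\le2\sqrt m$. Splitting $Y$ into positive and negative parts gives $w=2\sqrt m(u-u')$ with $u,u'\in\mathcal F_h$. Lemma A.2(a) then yields $\|w\|^2_{\rho_h}\le32m\zeta+4m\zeta$. As $w$ is linear in $\phi_h$, it follows that $w(x)\le6\sqrt{m\zeta}\,\Lambda(x)$. Finally, $c_i\le1$, $g_i\ge0$, and $v$ is a certificate, so $x$ is served.

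*Few pairs remain unserved.* Let $\alpha_j$ be the $\rho_h$-mass of unserved pairs just before the $j$th element of $\mathfrak D'_h$ is processed. Let $Z_j$ indicate that this element is unserved at that time. Given $\mathfrak D_h$, $\mathfrak D_{h+1}$ and the processing so far, $Z_j$ is Bernoulli with mean $\alpha_j$. Its conditional expectation of $e^{-Z_j}$ is thus at most $e^{-\alpha_j/2}$. Markov's inequality, applied to $\exp(\sum_j(\alpha_j/2-Z_j))$, shows that with probability at least $1-e^{-n\zeta}$,

$$\sum_j\alpha_j\le2\sum_jZ_j+2n\zeta.\tag{B.4}$$

On $\mathcal E$, every unserved element enlarges the list, so $\sum_jZ_j\le m$. Since the $\alpha_j$ are nonincreasing, the final unserved mass is at most $2m/n+2\zeta\le3m\zeta$.

*Definition of $z_h$.* Set $z_h=1$ on pairs that the final list does not serve. For a served pair $x$, let $v_x$ be a certificate witnessing this, and set

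$$z_h(x)=\min\Big\{1,\ |e_h(x)|+6H\sqrt{m\zeta}\,\Lambda(x)+H\sum_i|\hat g_i(x)-g_i(x)|\Big\}.$$

Since $b_h=H\sum_i\hat g_i$, inequality (B.3) holds whenever $z_h(x)<1$. The triangle inequality gives

$$\|z_h\|_{\rho_h}\le\sqrt{3m\zeta}+\sqrt\zeta+6H\sqrt{md\zeta}+Hm\sqrt\zeta\le10Hm\sqrt\zeta.\qquad∎$$

### B.3 Optimism Despite Simulator Errors

This is the only part of the proof that uses Assumption 1. Increasing $\eta$ to $1/A$ preserves both that assumption and the value of $p$, so we assume $\eta\ge1/A$.

**Lemma B.3.** On $\mathcal E$, for every scale, every round and every integer $k\ge1$,

$$V^\star-V_1(s_1)\le H\eta^k+H^2M\zeta+\frac{300\,CA^2H^5m^2(\eta A)^{k-1}}M.$$

*Proof.* Expectations are over real trajectories of a deterministic optimal policy, unless stated otherwise.

*Unrolling the value gap.* Let $\chi_h(x)$ indicate that $Q_h(x)<1$ and $z_h(x)<1$. If $\chi_h(x)=0$, then $Q^\star_h(x)-Q_h(x)\le z_h(x)$, because both $Q_h^\star$ and $Q_h$ take values in $[0,1]$. If $\chi_h(x)=1$, then (B.3) gives, at $x$,

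$$Q_h^\star-Q_h=P_h(V^\star_{h+1}-V_{h+1})+e_h-b_h\le P_h(V^\star_{h+1}-V_{h+1})+z_h-HG_h.$$

Along the optimal trajectory, $(V_h^\star-V_h)(s_h)\le(Q_h^\star-Q_h)(x_h)$. Let $I_h=\prod_{i\le h}\chi_i(x_i)$, with $I_0=1$. Iterating the two cases gives

$$V^\star-V_1(s_1)\le\sum_{h=1}^H\mathbb E[I_{h-1}z_h(x_h)]-H\sum_{i=1}^{H-1}\mathbb E[I_iG_i(x_i)].\tag{B.5}$$

Put $\Delta=300\,CA^2H^3m^2(\eta A)^{k-1}/M$. By (B.5), it suffices to prove for each $h$ that

$$\mathbb E[I_{h-1}z_h(x_h)]\le\sum_{i=1}^{H-1}\mathbb E[I_iG_i(x_i)]+\eta^k+H(M\zeta+\Delta).\tag{B.6}$$

*Matched and missed transitions.* Split $P_i(\cdot\mid x)$ into the pointwise minimum $\min\{P_i(\cdot\mid x),CK_i(\cdot\mid x)\}$ and a remainder. Applying Assumption 1 to the set where $P_i>CK_i$ shows that the remainder has mass at most $\eta$. Mark transition $i$, the one from $x_i$ to $s_{i+1}$, as *matched* or *missed* according to the part from which it is drawn. Given the past, each transition is missed with probability at most $\eta$.

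Fix $h$. For $1\le i\le h-2$, let $E_i$ be the event that transition $i$ is matched and transitions $i+1,\dots,h-2$ are all missed, and put $\ell_i=h-2-i$. Let $E_0$ be the event that none of the transitions $1,\dots,h-2$ is matched, and put $\ell_0=\max\{h-2,0\}$.

These events partition the sample space. Those with $\ell_i\ge k$ all require transitions $h-1-k,\dots,h-2$ to be missed. Together they contribute at most $\eta^k$ to the left side of (B.6).

For the other events, write $\ell=\ell_i<k$. We use the inequality

$$z\le\eta^{-\ell}\min\{1,w\}+\eta^\ell z^2/w\qquad\text{for }z\in[0,1],\ w>0.\tag{B.7}$$

It is immediate when $w\ge1$, and follows from the AM–GM inequality when $w<1$.

*The events $E_i$ with $i\ge1$.* We have $I_{h-1}\le I_i$. Condition on a history through $x_i=x$ for which $I_i=1$. Then $z_i(x)<1$, so the certificate $v_x$ exists. Apply (B.7) with $z=z_h(x_h)$ and $w=M(\zeta+v_x(x_{i+1}))$.

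Given the history through $x_{i+1}$, the next $\ell$ transitions are all missed with probability at most $\eta^\ell$. So the first term of (B.7), restricted to $E_i$, has conditional expectation at most

$$\mathbb E[\min\{1,w\}\mid x_i=x]\le M\zeta+(P_iy_{v_x})(x)=M\zeta+G_i(x).$$

For the second term, let $u(x')$ be the expectation of $z_h(x_h)^2$ in the real MDP, starting from $x_{i+1}=x'$ and acting uniformly afterwards. Since $h\ge i+2$, we have $u=P_{i+1}Y$ for some $Y:\mathcal S\to[0,1]$, and so $u\in\mathcal F_{i+1}$. By (R1) and Lemma B.2,

$$\rho_{i+1}[u]\le H\rho_h[z_h^2]\le100H^3m^2\zeta.$$

Of the event $E_i$, keep only the requirement that transition $i$ is matched. The matched part of that transition is at most $CK_i(\cdot\mid x)$. Replacing the $\ell+2$ actions $a_{i+1},\dots,a_h$ by uniform ones costs a factor of at most $A^{\ell+2}$. By (B.1), the second term therefore contributes at most

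$$\frac{\eta^\ell CA^{\ell+2}}M\,\nu_x\Big[\frac u{\zeta+v_x}\Big]\le\frac{CA^2(\eta A)^\ell}M\big(4+200H^3m^2\big)\le\Delta.$$

Thus $E_i$ contributes at most $\mathbb E[I_iG_i(x_i)]+M\zeta+\Delta$ to (B.6).

*The event $E_0$.* Apply (B.7) with $w=M\zeta$. Since $\mathbb P(E_0)\le\eta^\ell$, the first term contributes at most $M\zeta$. For the second term, replace all $h\le\ell+2$ actions by uniform ones and use (R1) with $i=1$. It contributes at most

$$\frac{\eta^\ell A^{\ell+2}H\rho_h[z_h^2]}{M\zeta}\le\Delta.$$

Summing over the at most $H$ events proves (B.6). ∎

### B.4 Proof of Theorem 2

**Lemma B.4.** On $\mathcal E$, for each scale $M$ there is a round $t\le T$ in which

$$V_1(s_1)-V^{\pi^t}\le3AH^4m^2\sqrt\zeta+10A^2H^4m^2M\zeta .$$

*Proof.* For $h\ge2$, let $\psi_h^t=\mathbb E^{\pi^t}[\phi_{h-1}(x_{h-1})]\in\mathbb R^d$. A vector that is novel relative to a list is also novel relative to any sublist. By Lemma A.1, for each $h$ there are thus at most $m$ rounds in which $\psi^t_h$ is $(1/n)$-novel relative to $\psi_h^0,\dots,\psi_h^{t-1}$. Since $T>(H-1)m$, some round $t$ is not novel for any $h$.

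In that round, let $W_h(s)=\min\{1,\max_a(|e_h|+b_h)(s,a)\}$. Telescoping gives

$$V_1(s_1)-V^{\pi^t}=\sum_h\mathbb E^{\pi^t}\big[(Q_h-r_h-P_hV_{h+1})(x_h)\big]\le\sum_h\mathbb E^{\pi^t}[W_h(s_h)].$$

For $h\ge2$, Assumption 2 gives a vector $\theta_h$ with $\|\theta_h\|_2\le\sqrt d$ such that $\mathbb E^{\pi^i}[W_h(s_h)]=\langle\psi^i_h,\theta_h\rangle$ for all $i$. Since $\psi_h^t$ is not novel, it is within $1/n$ of $\sum_{i<t}c_i\psi^i_h$ for some coefficients with $|c_i|\le1$. Using $W_h\ge0$ and (R2),

$$\mathbb E^{\pi^t}[W_h(s_h)]\le\sum_{i<t}\mathbb E^{\pi^i}[W_h(s_h)]+\frac{\sqrt d}n\le THA\,\rho_h[|e_h|+b_h]+\zeta.$$

The same bound holds for $h=1$, because $s_1$ is fixed. Summing over $h$ and applying Lemma B.2(a) with $T=Hm$ proves the lemma. ∎

*Proof of Theorem 2.* Let $k$ be the least integer with $\eta^k\le\epsilon/(4H)$. Since $\eta\ge1/A$, we have $\eta A=\eta^{-(p-2)}$, and therefore

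$$(\eta A)^{k-1}\le\Gamma:=(4H/\epsilon)^{p-2}.$$

On $\mathcal E$, the final selection loses at most $2\sqrt\zeta$. Lemmas B.3 and B.4 then give, for every scale $M$,

$$V^\star-V^{\hat\pi}\le\frac\epsilon4+\frac{300\,CA^2H^5m^2\Gamma}M+11A^2H^4m^2M\zeta+5AH^4m^2\sqrt\zeta.\tag{B.8}$$

Suppose that $n$ is large enough that

$$\zeta\le\frac{\epsilon^2}{2\cdot10^5\,CA^4H^9m^4\Gamma}.$$

By the definitions of $\zeta$ and $m$, this holds for all $n\ge n_0$, with $n_0$ as in the theorem. Put $M_0=1200\,CA^2H^5m^2\Gamma/\epsilon$. Then $2M_0\le1/\zeta\le n$, so the algorithm tries some $M\in[M_0,2M_0)$. For this $M$, each of the four terms in (B.8) is at most $\epsilon/4$.

The algorithm uses at most $(1+\log_2n)\,T(2H+1)n$ real episodes, which gives the stated bound. The bounds on simulator samples and computation follow from Lemma B.1. ∎

## C Linear Simulators Without Resets

*Proof of Corollary 1.* We use Lemma C.7 of Wagenmaker et al. (2024), with its regularization parameter set to $\lambda^\star_{\min}/(4d)$. For a given $h$, it makes $\mathrm{poly}(d,1/\lambda^\star_{\min},\log(1/\delta))$ rollout and policy optimization calls to the simulator. With probability at least $1-\delta$, it returns a mixture of policies whose simulated feature covariance $\Sigma_h$ at step $h$ satisfies $\Sigma_h\succeq\frac{\lambda^\star_{\min}}{8d}I$.

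Let $\nu_h$ be the simulated law of $s_{h+1}$ under this mixture. For any $U\subseteq\mathcal S$, the function $K_h(U\mid\cdot)$ is nonnegative and linear in $\phi^{\rm s}$. Taking expectations over $x_h$ under the mixture,

$$K_h(U\mid x)=\mathbb E\big[\phi^{\rm s}(x)^\top\Sigma_h^{-1}\phi^{\rm s}(x_h)\,K_h(U\mid x_h)\big]\le\frac{8d}{\lambda^\star_{\min}}\,\nu_h(U).$$

Hence the kernel that ignores $x$ and outputs a sample of $\nu_h$ is $(8d/\lambda^\star_{\min},\eta)$-accurate. It can be sampled by rollouts from $s_1$. Apply Theorem 2 to this kernel, take a union bound over $h$, and rescale $\delta$. ∎

## D Lower Bound Proofs

Both lower bounds follow from one construction.

**Lemma D.1.** Fix $A\ge2$, $\eta\in(0,1)$, $R\ge1$, and integers $j,k\ge0$ with $j+k\ge4$. Let $H=j+k+2$. There is a family of feature-realizable instances with $d=2$, $|\Phi_h|\le10HR$ and $V^\star=\eta^k$, sharing one known $(A^j,\eta)$-accurate simulator, with the following property. For every learner with $R$ queries and $n\le A^j(A/\eta)^k/10$ episodes, some instance has $\mathbb P(V^{\hat\pi}\ge\eta^k/2)<1/2$.

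*Proof.* **Construction.** The instance is a combination lock whose correct action is hidden in the current observation. At steps $2,\dots,H-1$, the state is an observation in $[W]$. At step $H$, it is *win* or *lose*, and the only reward is $1$ at *win*. We let $W\to\infty$ with everything else fixed. All $o(1)$ terms are uniform over learners.

Let $\beta_h=1$ for the first $j$ of the steps $2,\dots,H-1$, and $\beta_h=\eta$ for the remaining $k$. Define $q_2=1$ and $q_{h+1}=q_h\beta_h/A$, so that $q_H=A^{-j}(\eta/A)^k$.

A *key* for step $h$ is a map $[W]\to\mathcal A\cup\{\bot\}$. Under the prior, its entries are independent, and each equals any given action with probability $q_h/A$. For each of these steps, draw a list of $N=10HR$ independent keys and a uniform index $i_h\in[N]$. The key $\kappa_h$ at index $i_h$ is the true key, and the others are decoys. An observation $o$ is *live* at step $h$ if $\kappa_h(o)\ne\bot$, and *dead* otherwise. At step $H$, *win* is live and *lose* is dead.

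From $s_1$, the next state is uniform on $[W]$. From $(o,a)$ at step $h$, the next state is live with probability $\beta_h$ if $a=\kappa_h(o)$, and is dead in all other cases. Given its status, it is uniform among the states with that status. Thus $V^\star=\eta^k$.

Transitions depend only on whether $a=\kappa_h(o)$. The one-hot encoding of this bit is therefore a valid feature map with $d=2$. Let $\Phi_h$ list these encodings for the $N$ keys, and let the oracle break ties by smallest index. At steps $1$ and $H$ the feature map is constant and known.

**The simulator is accurate.** The simulator ignores its input. It outputs a uniform observation, except that at step $H-1$ it outputs *win* with probability $q_H$ and *lose* otherwise. It is exact at step $1$.

Consider a step $h\ge2$. Let $\hat q$ be the simulator's probability of a live next state, so that $\hat q\to q_{h+1}$ in probability. Let $\beta\in\{0,\beta_h\}$ be the real probability. Both kernels are uniform given the status. With $C=A^j$, we get

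$$\sup_U\{P_h(U\mid x)-CK_h(U\mid x)\}=(\beta-C\hat q)_++\big(1-\beta-C(1-\hat q)\big)_+ .$$

If $\beta_h=\eta$, then $q_{h+1}\le\eta/2$, and the right side is at most $|\beta-\hat q|\le\eta$ once $\hat q\le\eta$. If $\beta_h=1$, then $C\ge2$ and $1/C\le q_{h+1}\le1/2$, so the right side tends to zero. Hence, with probability $1-o(1)$, the instance is well defined and the simulator is $(A^j,\eta)$-accurate. These instances form our family.

**A censored run.** Assume that the learner uses exactly $n$ episodes, and append one test episode that plays $\hat\pi$. In the *censored run*, queries are answered as though entry $i_h$ had been erased from each list, and every episode is reported to end in *lose*.

Call a query at step $h$ a *hit* if its uncensored answer has index $i_h$. The true and censored runs agree unless there is a hit or a training episode wins.

In the censored run, the learner's actions and queries are determined by its random seed, the indices, the decoys, and the observations in $[W]$. We call these variables the *view*. The seed includes all simulator draws.

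**An ideal experiment.** We now generate the true keys differently. At each step of each episode, first draw the live or dead status by the transition rule. Then draw an observation uniformly among those not yet seen at that step. Assign it the key value $\bot$ if it is dead, and a fresh uniform action if it is live. At the end, fill in all unseen entries from the prior.

Consider an outcome consisting of the true keys and all $n+1$ trajectories, with no observation repeated at any step. The ratio of its probability in the censored run to its probability in the ideal experiment is

$$\prod_\tau\frac{w_\tau\,(W-n_\tau)}{W_\tau}.$$

The product runs over the observations drawn. Here $w_\tau\in\{q_h,1-q_h\}$ is the prior probability of the observation's status, $W_\tau$ is the number of observations with that status at its step, and $n_\tau\le n$ is the number seen earlier at that step. By the law of large numbers, the ratio tends to one in ideal probability. The two experiments are therefore within total variation $o(1)$.

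In the ideal experiment, the view is independent of the fresh key values and of the transition coins. Given the view, an action taken at a live state is thus correct with probability $1/A$, independently each time. So, given the view, the episodes are independent and each is live at step $h$ with probability exactly $q_h$. This has two consequences.

First, each episode wins with probability $q_H$.

Second, for each fixed $h$, the key $\kappa_h$ has the prior law and is independent of the view. The full list at step $h$, the index $i_h$, and the remaining parts of the view are then mutually independent. Replay the learner with the same seed and observations, leaving only its step-$h$ queries uncensored. This replay is independent of $i_h$ and receives at most $R$ indices. It agrees with the censored run until the first hit at step $h$, at which point it receives the index $i_h$. A hit at step $h$ therefore has probability at most $R/N$.

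**Concluding the proof.** The true and censored runs differ with probability at most

$$nq_H+HR/N+o(1)\le\tfrac15+o(1).$$

The test episode shows that $\mathbb E[V^{\hat\pi}]\le q_H+o(1)$ in the censored run. By Markov's inequality, that run achieves $V^{\hat\pi}\ge\eta^k/2$ with probability at most $2A^{-(j+k)}+o(1)\le\frac18+o(1)$.

The success probability of the true run, averaged over the family, is thus at most $\frac15+\frac18+o(1)$. This is below $1/2$ for large $W$, so it is below $1/2$ on some instance. ∎

*Proof of Proposition 1.* Apply Lemma D.1 with $j=H-2$, $k=0$ and any $\eta$. A learner without a simulator is a special case of a learner with one. ∎

*Proof of Theorem 1.* Apply Lemma D.1 with

$$j=\lfloor\log_AC\rfloor,\qquad k=\Big\lfloor\frac{\log(1/(2\epsilon))}{\log(1/\eta)}\Big\rfloor\ge4.$$

The simulator is $(C,\eta)$-accurate because $A^j\le C$. Since $\eta^k\ge2\epsilon$, every $\epsilon$-optimal policy has value at least $\eta^k/2$.

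Let $p_0=1+\log A/\log(1/\eta)$, so that $A/\eta=\eta^{-p_0}$. Using $A^j\ge C/A$ and $\eta^{k+1}<2\epsilon$,

$$A^j(A/\eta)^k\ge\frac CA\cdot\frac\eta A\cdot\eta^{-p_0(k+1)}\ge\frac{\eta\,C}{A^2}\,(2\epsilon)^{-p_0}.$$

The episode budget in the theorem is therefore within the budget of Lemma D.1. ∎
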